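# Limits of Primal-Dual Certificates for Labeling on Image Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—The graph-cut algorithms of Komodakis and Tziritas certify, by linear programming duality, that a labeling is within a factor 2ρ of optimal, where ρ is the ratio of the largest to the smallest nonzero label distance. Their linear program is exact on a scan line and was nearly exact on their test images. We show that, for every ρ ≥ 1, the factor 2ρ is nevertheless the best such certificates can guarantee on the four-connected grid with equal edge weights. The integrality gap approaches 2ρ with one nonmetric distance (asymmetric if ρ > 1), and also with metrics that vary from edge to edge. With one metric, a truncated Chebyshev distance on high-dimensional labels, we prove that 2ρ is the best factor on the separation costs when the label costs are not relaxed, as in algorithm PD1. These lower bounds persist when the linear program is tightened on all windows of any fixed size. With arbitrary nonnegative weights, the gap of the untightened program approaches 2ρ on just four scan lines in the nonmetric case.

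**Index Terms**—Markov Random Fields, metric labeling, linear programming, primal-dual schema, integrality gap, graph cuts, series-parallel graphs.

## 1 Introduction

When an energy is minimized only approximately, a poor result may be the fault of the model or of the optimizer. A lower bound close to the energy found rules out the second explanation. This paper asks how close such a bound can be guaranteed to be on the graphs used in early vision.

A labeling instance consists of a graph with oriented edges $(p,q)$, weights $w_{pq}\ge0$, a finite label set $\mathcal L$, label costs $c_p(a)\ge0$, and a distance $d$. As in Komodakis and Tziritas [1, footnote 1], a *nonmetric* distance need only satisfy $d(a,a)=0$ and $d(a,b)>0$ for $a\ne b$. In particular, it may be asymmetric. We scale $d$ so that its smallest nonzero value is 1 and call its largest value $\rho$. A labeling $x$ costs $U(x)+S(x)$, where

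$$U(x)=\sum_p c_p(x_p),\qquad S(x)=\sum_{(p,q)}w_{pq}\,d(x_p,x_q).$$

The minimum cost is denoted by OPT.

The standard linear programming relaxation [3] chooses a distribution $\mu_p$ on labels for each vertex and a coupling $\mu_{pq}$ of $\mu_p$ and $\mu_q$ for each edge. Its value is

$$\mathrm{LP}=\min_\mu\ \sum_{p}\sum_a c_p(a)\mu_p(a)+\sum_{(p,q)}w_{pq}\sum_{a,b}d(a,b)\mu_{pq}(a,b).$$

We write $U(\mu)$ and $S(\mu)$ for the two terms. Algorithm PD1 of [1] finds a labeling $x$ with

$$U(x)+\frac{S(x)}{2\rho}\le \mathrm{LP}, \tag{1}$$

and consequently

$$\mathrm{OPT}\le 2\rho\cdot\mathrm{LP}. \tag{2}$$

In the stereo experiments of [1], which use a four-connected grid with equal weights, the average certified ratios are below 1.03. The authors point out that the relaxation is exact on a scan line but may not be on a grid [1, Sec. 7.1]. They also observe that (2) is tight for the Potts distance on general graphs [1, Sec. 8]. One might therefore hope for better guarantees on grids, especially when $\rho$ is large. Our results are as follows.

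1. **The ratio (2) is optimal on grids.** For every $\rho\ge1$ and $f<2\rho$, there is an equal-weight grid instance with $\mathrm{OPT}>f\cdot\mathrm{LP}$. It uses one nonmetric distance, which is asymmetric when $\rho>1$, or alternatively a separate metric on each edge. On this instance every dual solution certifies a ratio worse than $f$, even for an optimal labeling. With one symmetric distance we obtain every $f<3\rho/2$ (Theorem 5.3).

2. **The guarantee (1) is optimal on grids even for one metric.** For every $\rho\ge1$ and $f<2\rho$, there is an equal-weight grid instance in which every labeling has $U(x)+S(x)/f>\mathrm{LP}$. Its distance is $\min(\rho,\|a-b\|_\infty)$, in a sufficiently high dimension (Theorem 6.3).

3. **Local tightening does not help.** For every fixed $k$, both results hold when the relaxation is required to be exact on every $k\times k$ window.

4. **Very simple graphs suffice.** With arbitrary nonnegative weights, both results hold for the untightened relaxation on series-parallel graphs. The first also holds on four scan lines. The second holds on $2J+1$ scan lines for every $f<2\rho J/(J+4\rho)$.

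Table 1 collects the bounds for grids.

**TABLE 1. Best factor valid on all equal-weight grids, for a given ρ**

| Distances allowed | Guarantee | Best factor |
|---|---|---|
| One nonmetric distance | (2) | $2\rho$ |
| One metric per edge | (2) | $2\rho$ |
| One metric | (1) | $2\rho$ |
| One symmetric distance | (2) | between $3\rho/2$ and $2\rho$ |

Section 2 discusses earlier work, and Section 3 describes the certificates that we rule out. Section 4 introduces a family of series-parallel graphs and lays them out on grids. Sections 5 and 6 treat the nonmetric and metric cases, and Section 7 concludes.

## 2 Related Work

The factor $2\rho$ first appeared in the analysis of α-expansion for metrics [4]. Komodakis and Tziritas [1] derived it from duality and extended it to nonmetric distances. Kumar and Dokania [8] later matched a large class of rounding procedures with move-making algorithms having the same guarantees.

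One line of lower bounds concerns arbitrary graphs. Kleinberg and Tardos [2] showed that the Potts gap is 2, using a complete graph in which each vertex forbids a different label. For general metrics, Karloff, Khot, Mehta, and Rabani [5] proved a gap of $\Omega(\log|\mathcal L|)$. Manokaran, Naor, Raghavendra, and Schwartz [6] converted such gaps into Unique Games hardness, and Chen and Zhu [7] recently obtained an almost logarithmic gap for the special case of 0-extension. Li and Anantharam [9] studied the loss incurred by coupling many distributions with exact marginals, which is the quantity behind (1). To our knowledge, none of this work gives the sharp dependence on $\rho$ for grids or for series-parallel graphs.

Another line exploits the graph. Archer et al. [10] round the relaxation along a random tree that approximates the edge lengths. Combined with tree embeddings of graphs of bounded outerplanarity [11], [12], [13], this gives a factor independent of $\rho$ for a metric on a fixed number of scan lines. We recall the argument in Section 6.3. Our four-line example shows that it has no nonmetric counterpart.

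In practice, a loose relaxation is tightened by adding clusters of vertices [14], [15], [16]. Our window bounds apply to clusters of bounded diameter in the grid. They do not apply to methods that add long cycles or clusters of distant pixels.

Several ideas in the proofs are borrowed. The ring in Section 5 adapts the forbidden-label example of [2]. The graphs in Section 4 are recursive graphs of the kind used by Lee and Raghavendra [17]. The averaging over levels in Section 6 is a form of their coarse differentiation argument, which goes back to Eskin, Fisher, and Whyte. The grid layout imitates the layered microstructures of homogenization theory [18], from which we take the word *laminate*. Lemma 3.2 is a standard duality argument in the spirit of [19].

## 3 Certificates and Window Relaxations

In the notation of [1], the dual program maximizes $\sum_p z_p$ subject to

$$z_p\le c_p(a)+\sum_{q\sim p}y_{pq}(a),\qquad y_{pq}(a)+y_{qp}(b)\le w_{pq}d(a,b).$$

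A labeling $x$ and a feasible dual solution satisfy *relaxed complementary slackness* with factors $(f_1,f_2)$ if

$$z_p\ge \frac{c_p(x_p)}{f_1}+\sum_{q\sim p}y_{pq}(x_p),\qquad y_{pq}(x_p)+y_{qp}(x_q)\ge\frac{w_{pq}d(x_p,x_q)}{f_2}.$$

Summing these inequalities and applying weak duality gives

$$\frac{U(x)}{f_1}+\frac{S(x)}{f_2}\le\sum_p z_p\le\mathrm{LP}. \tag{3}$$

**Theorem 3.1** [1, Theorem 4.1 and Sec. 8]. *Every instance with rational data has a labeling and a feasible dual solution that satisfy relaxed complementary slackness with factors $(1,2\rho)$. This also holds if each edge has its own distance, with $\rho$ the largest ratio between two nonzero values of any one of these distances.*

This gives (1) and (2), which extend to real data by continuity. It supplies all the upper bounds in Table 1.

A *grid* will mean a rectangular four-connected grid, with edges oriented downward and to the right. Fix $k\ge2$ and a grid with at least $k$ rows and columns. A *window solution* $\nu$ consists of a distribution on the labelings of each $k\times k$ window, such that any two agree on the intersection of their windows. It induces distributions on pixels and edges, and so has a cost $U(\nu)+S(\nu)$. Let $\mathrm{LP}_k$ be the least such cost. Then

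$$\mathrm{LP}\le \mathrm{LP}_k\le\mathrm{OPT}.$$

In the metric case, the label costs will come from the next lemma.

**Lemma 3.2.** *Fix a weighted graph, a distance, a number $f>0$, and a fractional or window solution $\nu$. Suppose that every random labeling $X$ with vertex marginals $\nu_p$ has $\mathbb E\,S(X)\ge\beta$, where $\beta>fS(\nu)$. Then there are nonnegative label costs for which every labeling $x$ satisfies*

$$U(x)+S(x)/f>U(\nu)+S(\nu).$$

*Proof.* Minimize $\mathbb E\,S(X)/f$ over distributions on labelings with the given marginals. This finite linear program is feasible, since the labels can be drawn independently. Its dual gives numbers $\lambda_0$ and $\lambda_p(a)$ with

$$\lambda_0+\sum_p\lambda_p(x_p)\le \frac{S(x)}f\quad\text{for all }x,\qquad \lambda_0+\sum_{p,a}\lambda_p(a)\nu_p(a)\ge\frac\beta f.$$

Set $c_p(a)=\max_b\lambda_p(b)-\lambda_p(a)$. Subtracting the two inequalities yields $U(x)-U(\nu)+S(x)/f\ge\beta/f>S(\nu)$. ∎

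## 4 Laminates and Their Layout on a Grid

Start from one edge, replace it by several parallel paths, and repeat this on every new edge. A walker going from source to sink chooses a branch at each level. The label at a junction is shared by all the branches that meet there, so it cannot depend on which of them is chosen. Both constructions exploit this.

Formally, fix a depth $J\ge1$, finite nonempty sets $\Omega_1,\dots,\Omega_J$, and integers $n_1,\dots,n_J\ge2$. Put $T_j=n_{j+1}\cdots n_J$, with $T_J=1$, and let $T=T_0$. The *level* of a time $\tau\in\{0,\dots,T\}$ is the least $j$ for which $T_j$ divides $\tau$. A *route* is an element $\omega$ of $\Omega=\Omega_1\times\dots\times\Omega_J$. At a time $\tau$ of level $j$, it visits the vertex

$$v(\tau,\omega)=(\tau,\omega_1,\dots,\omega_j).$$

The edges are $e(\tau,\omega)=(v(\tau,\omega),v(\tau+1,\omega))$, each of weight $1/|\Omega|$. At least one of two consecutive times has level $J$, so distinct routes share no edge. The graph is series-parallel, and the separation cost of a labeling is the average cost of a route.

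A *laminate* is such a graph together with a distance and a fractional solution $\mu$. The *list* $L_v$ of a vertex is the support of $\mu_v$. A labeling *respects the lists* if $x_v\in L_v$ for all $v$.

On the grid, each edge will be stretched into a path, and without the triangle inequality this can make it cheaper. For an edge $e=(u,v)$, call a sequence of labels *admissible* if it consists of a nonempty run in $L_u$ followed by a nonempty run in $L_v$. Its cost is the sum of the distances from each term to the next.

For $a\in L_u$ and $b\in L_v$, let $\bar d_e(a,b)$ be the least cost of an admissible sequence from $a$ to $b$. Let $\bar S$ be the separation cost computed with $\bar d_e$. Then $\bar d_e(a,b)\le d(a,b)\le\rho$, and $\bar S=S$ when $d$ is a metric.

### 4.1 Grids with Equal Weights

We let columns play the role of routes and horizontal bands the role of times. A band must be thick enough to force agreement among the routes that meet in it. Thickness is costly where a band passes from one vertex to another, so we make those places rare by repetition.

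**Lemma 4.1.** *For every laminate, $k\ge2$, and $\varepsilon>0$, there are a unit-weight grid, of some width $W$, and a map $\pi$ from its pixels to the vertices of the laminate, with the following properties.*

1. *There is a window solution $\nu$ with $\nu_p=\mu_{\pi(p)}$ and $S(\nu)\le W(S(\mu)+\varepsilon)$.*
2. *There is a random map $\iota$ from vertices to pixels, with $\pi(\iota(v))=v$, such that every grid labeling with $x_p\in L_{\pi(p)}$ for all $p$ satisfies*
$$S(x)\ge W\cdot\mathbb E\,\bar S(x\circ\iota).$$

*Proof.* Let $B\ge k$ be a large integer and let $H=\max(k,\lceil2\rho\rceil)$. Index the columns, in lexicographic order, by the sequences

$$(\omega_1,\gamma_1,\dots,\omega_J,\gamma_J),\qquad \omega_j\in\Omega_j,\quad\gamma_j\in\{1,\dots,B\}.$$

Thus $W=|\Omega|B^J$, and each column has a route $\omega$. A *$j$-block* consists of the $P_j=\prod_{i>j}(B|\Omega_i|)$ consecutive columns that share a prefix $(\omega_1,\gamma_1,\dots,\omega_j,\gamma_j)$.

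From top to bottom, create one band for each time $\tau=0,\dots,T$. A band of level $j$ has $HP_j$ rows. A pixel in band $\tau$ whose column has route $\omega$ is mapped by $\pi$ to $v(\tau,\omega)$.

*Property 1.* A *seam* is a horizontal edge whose ends have different images. A band of level 0 has no seams. In a band of level $j\ge1$, each row splits into runs of $BP_j$ pixels on which $\pi$ is constant. Every band therefore has at most $HW/B$ seams.

Call a pixel *loose* if it belongs to $k$ consecutive pixels of a row that include both ends of a seam. Call it *firm* otherwise. There are at most $2k(T+1)HW/B$ loose pixels.

A window meets at most two bands. If it contains a firm pixel of some band, then $\pi$ is constant on its intersection with that band. The firm pixels of a window thus have at most two images, and two images form an edge of the laminate.

Draw labels for these images from the corresponding $\mu_v$ or $\mu_e$, and copy them to the firm pixels. Label each loose pixel $p$ independently according to $\mu_{\pi(p)}$. The marginal on any subset of the window is obtained by applying the same rule to that subset. Overlapping windows therefore agree.

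An edge between firm pixels of one band costs nothing. An edge between firm pixels of adjacent bands has the coupling of the corresponding laminate edge, and these edges cost at most $WS(\mu)$ in total. Edges that touch loose pixels cost at most $8\rho k(T+1)HW/B$ in total, which is at most $\varepsilon W$ for large $B$.

*Property 2.* Choose $\gamma_1,\dots,\gamma_J$, and one row in each band, uniformly and independently. Each route now determines a column. The *bar* of a vertex $v=(\tau,\omega_1,\dots,\omega_j)$ is the part of the chosen row of band $\tau$ that lies in the $j$-block $(\omega_1,\gamma_1,\dots,\omega_j,\gamma_j)$. Let $\iota(v)$ be its leftmost pixel. Call a bar *broken* if $x$ is not constant on it.

The column of a route meets the bars of all the vertices on that route. Consider one edge of the route. If neither of its bars is broken, the labels read down the column from one bar to the other form an admissible sequence. The $\bar d$-cost of the edge under $x\circ\iota$ is then at most the cost of that part of the column. In any case it is at most $\rho$. Hence the whole route costs at most

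$$(\text{separation cost along its column})+2\rho\cdot(\text{number of its broken bars}).$$

Now take the route uniformly at random as well. Its column is uniform, so the first term has mean $S_{\rm vert}/W$, where $S_{\rm vert}$ is the cost of all vertical edges.

Its bar in band $\tau$ is uniform among $HW$ disjoint candidates, and each broken candidate contains an edge of cost at least 1. The second term therefore has mean at most $2\rho S_{\rm hor}/(HW)\le S_{\rm hor}/W$, where $S_{\rm hor}$ is the cost of all horizontal edges. Adding the two terms proves the claim. ∎

### 4.2 Grids with Few Scan Lines

A *drawing* of a graph in a grid is a map $\pi$ from the pixels onto the vertices, with connected preimages, such that each edge $(u,v)$ is the image of some grid edge.

A drawing transfers an instance to the grid as follows.

- For each original edge, give its weight to one grid edge that maps to it.
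- Give a large weight $M$ to the edges inside each preimage, and weight zero to all remaining edges.
- Put the label costs of each vertex on one pixel of its preimage, and zero label costs elsewhere.

Every fractional solution can be copied to the grid at the same cost, so LP does not increase. A labeling that is not constant on the preimages has $S\ge M$. For fixed $f$ and large $M$, both OPT and $\min_x(U(x)+S(x)/f)$ are therefore unchanged.

**Lemma 4.2.** *If $n_1,\dots,n_{J-1}$ are odd, the graph of a laminate has a drawing with $2J+1$ rows. The top row maps to the source, the bottom row maps to the sink, and every edge is represented by a horizontal grid edge.*

*Proof.* For $J=1$, write the paths one after another along the middle row, each with its own copies of the source and the sink. These copies are adjacent to the top row and the bottom row, respectively.

For $J>1$, each top-level branch is a chain of $n_1$ graphs of depth $J-1$. Place their drawings side by side in the inner $2J-1$ rows, turning every second one upside down. Horizontal edges keep their orientation, and consecutive drawings have their shared terminal in the same row. Since $n_1$ is odd, the source of the chain touches the top row and its sink touches the bottom row. Finally, place the chains side by side. ∎

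## 5 The Nonmetric Case

Arrange $n$ blocks of labels in a circle, and let the list move once around this circle. A labeling that returns to its starting label must change blocks at least twice, although the fractional solution can move only about one unit of mass. We want every integral change to cost $\rho$ and almost all fractional movement to cost 1.

To achieve this, we move a block by a unit shift whose direction depends on the branch. The block is moved slice by slice, in an order that makes every other cheap shift unavailable. Labels fixed at the junctions can then suit only a few of the branches.

### 5.1 The Ring

Fix integers $t,m\ge2$ and $r>\rho$. We treat two variants together:

$$\text{asymmetric: } n=t+1,\qquad\qquad\text{symmetric: } n=2t+1.$$

Let $\Gamma=\{0,\dots,m-1\}^r$ and $\mathcal L=\mathbb Z_n\times\Gamma$. *Block* $i$ is $\{i\}\times\Gamma$. With $e_1,\dots,e_r$ the unit vectors, the *cheap* ordered pairs are

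$$\big((i,g),\,(i+t,\,g+e_\ell)\big),\qquad g,\ g+e_\ell\in\Gamma.$$

In the symmetric variant, the reversals of these pairs are also cheap. Cheap pairs have distance 1, and all other pairs of distinct labels have distance $\rho$.

The graph has *hubs* $u_0,\dots,u_n$. For $0\le i<n$, *stage* $i$ joins $u_i$ to $u_{i+1}$ by $r$ parallel paths, each with $m+1$ edges. The list of $u_i$ consists of blocks $i+1,\dots,i+t$.

In stage $i$, call block $i+1$ *old*, block $i+t+1$ *new*, and blocks $i+2,\dots,i+t$ *resting*. At position $\sigma\in\{0,\dots,m+1\}$ on path $\ell$, the list consists of

$$\text{all resting labels},\qquad\text{old labels with }g_\ell<m-\sigma,\qquad\text{new labels with }g_\ell>m-\sigma. \tag{4}$$

At $\sigma=0$ and $\sigma=m+1$, these are the lists of the hubs.

Give each listed label mass $1/(t|\Gamma|)$. At the interior positions this leaves mass $1/(tm)$, which we add to one fixed resting label. The couplings along path $\ell$ move mass as follows and leave all other mass in place.

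- The first edge moves the old slice $g_\ell=m-1$ to the fixed resting label.
- For $1\le\sigma\le m-1$, the edge from $\sigma$ to $\sigma+1$ moves the old slice $g_\ell=m-\sigma-1$ into the new block by $g\mapsto g+e_\ell$.
- The last edge moves the extra mass from the resting label to the new slice $g_\ell=0$.

Each path has fractional cost at most $(m-1+2\rho)/(tm)$. Every route from $u_0$ to $u_n$ thus has fractional cost at most

$$\alpha=\frac nt\Big(1+\frac{2\rho}m\Big). \tag{5}$$

### 5.2 The Cost of a Labeling

Let $x$ respect the lists. Write the block of $x_{u_i}$ as $i+\xi_i$, where $\xi_i\in\{1,\dots,t\}$. Call stage $i$ *critical* if $\xi_{i+1}\ge\xi_i$.

**Lemma 5.1.** *In a critical stage, the average $\bar d$-cost of the $r$ paths is at least $\rho(1-\rho/r)$.*

*Proof.* Suppose that path $\ell$ of stage $i$ has $\bar d$-cost less than $\rho$. Concatenate optimal admissible sequences for its edges. This gives a sequence from $x_{u_i}$ to $x_{u_{i+1}}$ with fewer than $\rho$ changes of label, all of them cheap. Consecutive terms come from the lists at positions $\sigma$ and $\sigma'$, where $\sigma'\in\{\sigma,\sigma+1\}$.

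Call a change between the old and new blocks a *crossing*. If an old label $g$ is followed by a new label $g'$, then (4) gives

$$g'_\ell\ge m-\sigma'+1\ge m-\sigma\ge g_\ell+1.$$

Since the change is cheap, $g'=g+e_\ell$. If a new label $g'$ is followed by an old label $g$, then (4) gives $g'_\ell\ge g_\ell+2$, which is impossible for a cheap change. So every crossing goes from old to new and adds $e_\ell$.

Write the blocks present in this stage as $i+\xi$, with $1\le\xi\le t+1$. In the asymmetric variant, every cheap change other than a crossing lowers $\xi$ by one and adds a unit vector. In the symmetric variant there are no other cheap changes, because only the offsets 1 and $t+1$ differ by $\pm t$ modulo $2t+1$.

The sequence starts at offset $\xi_i$ and ends at offset $\xi_{i+1}+1>\xi_i$. It must therefore contain a crossing. Let $\Delta$ be the $\Gamma$-component of $x_{u_{i+1}}$ minus that of $x_{u_i}$. We have shown that $\Delta$ is a sum of fewer than $\rho$ of the vectors $e_1,\dots,e_r$, possibly with repetitions, and that $e_\ell$ is among them.

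Thus the support of $\Delta$ has fewer than $\rho$ elements and contains $\ell$. Since $\Delta$ does not depend on the path, fewer than $\rho$ paths can cost less than $\rho$. ∎

**Lemma 5.2.** *If $x$ respects the lists and $x_{u_0}=x_{u_n}$, then the average $\bar d$-cost of a route from $u_0$ to $u_n$ is at least*

$$\beta=\Big\lceil\frac nt\Big\rceil\,\rho\Big(1-\frac\rho r\Big). \tag{6}$$

*Proof.* We have $\xi_0=\xi_n$, so the offsets form a cyclic sequence. A number in $\{1,\dots,t\}$ cannot decrease $t$ times in a row. Any $t$ cyclically consecutive stages therefore include a critical one, and there are at least $\lceil n/t\rceil$ critical stages. Apply Lemma 5.1. ∎

As $t,m,r\to\infty$, the ratio $\beta/\alpha$ tends to $2\rho$ in the asymmetric variant and to $3\rho/2$ in the symmetric variant. It remains to transfer this ratio to grids.

**Theorem 5.3.** *Let $\rho\ge1$, $0<f<2\rho$, and $k\ge2$. There is a distance whose nonzero values are $1$ and $\rho$, asymmetric if $\rho>1$, for which there are*

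1. *a unit-weight grid instance with $\mathrm{OPT}>f\cdot\mathrm{LP}_k$;*
2. *a weighted series-parallel instance, and a four-row grid instance with nonnegative weights, each with $\mathrm{OPT}>f\cdot\mathrm{LP}$.*

*Both conclusions also hold with a separate metric on each edge, all nonzero values lying in $\{1,\rho\}$. If $f<3\rho/2$, both hold with one symmetric distance whose nonzero values are $1$ and $\rho$.*

*Proof.* Choose the variant and its parameters so that $\beta>f\alpha$. Let $I=\lceil3\rho\rceil$, so that $I\ge\beta$. Form the laminate of depth 2 with

$$\Omega_1=\{0,\dots,I\},\quad n_1=n,\qquad\Omega_2=\{1,\dots,r\},\quad n_2=m+1.$$

Branch 0 is the chain of stages constructed above. The other $I$ branches are *idle*. All their vertices carry the common distribution of $u_0$ and $u_n$, and their couplings move no mass. By (5), $S(\mu)\le\alpha/(I+1)$.

Every labeling that respects the lists has $\bar S\ge\beta/(I+1)$. If $x_{u_0}=x_{u_n}$, this follows from Lemma 5.2. Otherwise every idle route costs at least 1, so $\bar S\ge I/(I+1)$.

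Give listed labels cost zero and all other labels a sufficiently large cost. Since $S\ge\bar S$, this is the required series-parallel instance.

Apply Lemma 4.1, and define the label costs of a pixel $p$ in the same way from the list $L_{\pi(p)}$. Then

$$\mathrm{OPT}\ge \frac{W\beta}{I+1},\qquad \mathrm{LP}_k\le W\Big(\frac\alpha{I+1}+\varepsilon\Big).$$

For small $\varepsilon$, this proves the first conclusion.

For four rows, delete the idle branches and identify $u_0$ with $u_n$. The ratio is still at least $\beta/\alpha$, by Lemma 5.2. Draw each stage in three rows by Lemma 4.2. Place the stages side by side, alternately upside down, starting with $u_0$ in the third row. Add a fourth row underneath and a column on the right, and map both to the identified vertex. Its preimage is now connected, so this is a drawing, and Section 4.2 transfers the instance.

For edge-dependent metrics, use the asymmetric variant. On an edge that shifts an old slice into the new block, give distance 1, in both directions, to the pairs $((i+1,g),(i+t+1,g+e_\ell))$ moved on that edge. Give distance $\rho$ to all other distinct pairs. Use the same distance on the grid edges that represent this edge. On every other edge, use $\rho$ times the Potts distance.

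Each of these distances is a metric, because the designated pairs are disjoint. The fractional estimates remain valid, since edges touching loose pixels were already charged $\rho$. By (4), the reversed pairs cannot occur in a labeling that respects the lists, so the cost of such a labeling does not decrease. ∎

At $\rho=1$ the distance is the Potts metric. Its integrality gap on equal-weight grids is therefore exactly 2, for every fixed window size.

## 6 The Metric Case

The ring fails for a metric, since the triangle inequality lets a labeling cross cheaply by way of labels that are not on the list. We instead make the labeling face an unpredictable shift at many levels. The maximum norm allows one fractional move to perform the shifts of all levels at the price of one.

At each level, a random labeling with the right marginals must either introduce additional changes of label or already be paying about $2\rho$. A labeling of bounded cost cannot keep introducing changes.

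### 6.1 The Fractional Solution

Fix integers $J,r\ge1$ and an odd integer $m>\max(r,\rho+1)$. Let $\Gamma=\{0,\dots,m-1\}^r$ and $n=|\Gamma|$. Labels are tuples $a=(a_1,\dots,a_J)\in\Gamma^J$, and

$$d(a,b)=\min(\rho,\|a-b\|_\infty). \tag{7}$$

This is a metric whose smallest and largest nonzero values are 1 and $\rho$.

Take $n_j=n$ and $\Omega_j=\{-1,1\}^r$ for every $j$. A route is then a shift $\omega=(s_1,\dots,s_J)$. Fix an order on $\Gamma$, and enumerate the $T=n^J$ labels lexicographically as $a^0,\dots,a^{T-1}$. Let $\oplus$ denote coordinatewise addition modulo $m$.

Put a token of mass $1/T$ on each label. Along route $\omega$, edge $e(\tau,\omega)$ moves the token that started at $a^\tau$ to $a^\tau\oplus\omega$. Writing $\delta_a$ for the point mass at $a$, we have

$$\mu_{v(\tau,\omega)}=\frac1T\Big(\sum_{i<\tau}\delta_{a^i\oplus\omega}+\sum_{i\ge\tau}\delta_{a^i}\Big). \tag{8}$$

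This is well defined. If $\tau$ has level $j$, the first $\tau$ labels form a union of sets $\{(g_1,\dots,g_j)\}\times\Gamma^{J-j}$. The image of each such set under the shift depends only on $s_1,\dots,s_j$.

A token moves distance 1 unless one of its $rJ$ coordinates wraps around. This happens for at most a fraction $rJ/m$ of the tokens, so

$$S(\mu)\le1+\frac{\rho rJ}m. \tag{9}$$

### 6.2 Random Labelings with the Same Marginals

We detect a shift from $g$ to $g+s$ with a function that rises by 2 between these two points. Apart from an error term, it changes by at most $1/\rho$ per unit of distance. For $z,z'\in\Gamma$ and $s\in\{-1,1\}^r$, that error term is

$$\eta_s(z,z')=\begin{cases}\min\big(2,\ \tfrac2r|\langle s,z'-z\rangle|\big)&\text{if }\|z'-z\|_\infty\le3\rho,\\[2pt]0&\text{otherwise.}\end{cases}$$

It lies in $[0,2]$ and vanishes when $z=z'$. For uniform $s$ we have $\mathbb E|\langle s,z'-z\rangle|\le\|z'-z\|_2$. Hence, for every fixed pair,

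$$\mathbb E_s\,\eta_s(z,z')\le\frac{6\rho}{\sqrt r}. \tag{10}$$

**Lemma 6.1.** *If $g,g+s\in\Gamma$, there is a function $F:\Gamma\to\mathbb R$ with $F(g+s)-F(g)=2$ such that, for all $z,z'\in\Gamma$,*

$$F(z')-F(z)\le\frac{\min(\rho,\|z'-z\|_\infty)}\rho+\eta_s(z,z').$$

*Proof.* Let $F=\kappa\psi$, where

$$\kappa(z)=\max\Big(0,\ 1-\frac{\min(\|z-g\|_\infty,\|z-g-s\|_\infty)}\rho\Big)$$

and $\psi(z)$ is $\frac2r\langle s,z-g\rangle-1$, clipped to $[-1,1]$. Then $F(g)=-1$ and $F(g+s)=1$. Since $|\psi|\le1$ and $\kappa\ge0$,

$$F(z')-F(z)\le|\kappa(z')-\kappa(z)|+\min(\kappa(z),\kappa(z'))\,|\psi(z')-\psi(z)|.$$

The function $\kappa$ has values in $[0,1]$ and is $1/\rho$-Lipschitz, which bounds the first term. The second term vanishes unless both values of $\kappa$ are positive. In that case $\|z'-z\|_\infty<2\rho+1\le3\rho$, and the term is at most $\eta_s(z,z')$. ∎

The error term does not depend on $g$. This is what allows it to be averaged over the shift in the next proof.

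**Lemma 6.2.** *Every random labeling $X$ of the laminate with marginals (8) satisfies*

$$\mathbb E\,S(X)\ge\frac{2\rho\,(1-r/m)}{1+4\rho/J+6\rho^2/\sqrt r}. \tag{11}$$

*Proof.* Let $C=\mathbb E\,S(X)$, and choose a uniform route $\omega=(s_1,\dots,s_J)$ independently of $X$.

A *$j$-segment* is a time interval $[\tau,\tau+T_j]\subseteq[0,T]$ with $\tau$ a multiple of $T_j$. Its *end labels* are the labels that $X$ gives to the vertices visited at its two endpoints. Let $N_j$ be the expected number of $j$-segments whose end labels differ. Every change of label costs at least 1, so

$$0\le N_0\le N_1\le\dots\le N_J\le C. \tag{12}$$

Fix $j\ge1$ and, for the moment, fix $\omega$. The tokens moved during a $j$-segment are those whose initial labels have a given prefix $(g_1,\dots,g_j)$. Their total mass is $n^{-j}$. If $(a,b)$ are the end labels, (8) shows that the law of $b_j$ minus the law of $a_j$ is

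$$n^{-j}\big(\delta_{g_j\oplus s_j}-\delta_{g_j}\big).$$

When $g_j+s_j\in\Gamma$, Lemma 6.1 therefore gives

$$2n^{-j}=\mathbb E\,[F(b_j)-F(a_j)]\le\mathbb E\Big[\frac{d(a,b)}\rho+\eta_{s_j}(a_j,b_j)\Big].$$

This applies to at least $(1-r/m)n^j$ segments, and the right side is nonnegative for the others. Sum over the segments and average over $\omega$. By the triangle inequality, the distances between end labels sum to at most the cost of the route. Thus

$$2\Big(1-\frac rm\Big)\le\frac C\rho+\mathbb E\sum_{j\text{-segments}}\eta_{s_j}(a_j,b_j). \tag{13}$$

We group the last sum by $(j-1)$-segments. Consider one of them, with end labels $(a,b)$. Let $c$ be the number of its $j$-segments whose end labels differ. Let $c_0=1$ if $a\ne b$, and $c_0=0$ otherwise. There are three cases.

- If $c=0$, then $a=b$ and the group contributes zero.
- If $c=1$, then $c_0=1$, and the only segment with a change has end labels exactly $(a,b)$. The group contributes $\eta_{s_j}(a_j,b_j)$.
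- If $c\ge2$, the group contributes at most $2c\le4(c-c_0)$.

In every case, the contribution is at most $\eta_{s_j}(a_j,b_j)+4(c-c_0)$.

The endpoints of a $(j-1)$-segment have level at most $j-1$. Its end labels are therefore determined by $X$ and $s_1,\dots,s_{j-1}$, and are independent of $s_j$. Applying (10) to those with $a\ne b$ turns (13) into

$$2\Big(1-\frac rm\Big)\le\frac C\rho+\frac{6\rho}{\sqrt r}N_{j-1}+4(N_j-N_{j-1}).$$

Average over $j=1,\dots,J$. The last term telescopes, and (12) gives

$$2\Big(1-\frac rm\Big)\le C\Big(\frac1\rho+\frac{6\rho}{\sqrt r}+\frac4J\Big).$$

This is (11). ∎

**Theorem 6.3.** *Let $\rho\ge1$, $0<f<2\rho$, and $k\ge2$. Let $J$ be any positive integer with $f<2\rho J/(J+4\rho)$. For suitable $r$ and $m$, the metric (7) admits*

1. *a unit-weight grid instance in which every labeling satisfies $U(x)+S(x)/f>\mathrm{LP}_k$;*
2. *a weighted series-parallel instance, and a grid instance with $2J+1$ rows and nonnegative weights, in each of which every labeling satisfies $U(x)+S(x)/f>\mathrm{LP}$.*

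*None of these instances has a labeling and a feasible dual solution that satisfy relaxed complementary slackness with factors $(1,f)$.*

*Proof.* Let $C_0$ be the right side of (11). Choose $r$ large, and then $m$ large and odd. By (9) and the assumption on $J$, we can ensure that $C_0>fS(\mu)$.

Lemmas 6.2 and 3.2 give the series-parallel instance. Since $n=m^r$ is odd, Lemma 4.2 transfers it to a grid with $2J+1$ rows.

For unit weights, apply Lemma 4.1 with $\varepsilon$ so small that $C_0>f(S(\mu)+\varepsilon)$. Let $X$ be any random grid labeling with marginals $\nu_p=\mu_{\pi(p)}$. It respects the lists almost surely. If $\iota$ is drawn independently of $X$, then $X\circ\iota$ has marginals (8). Since $d$ is a metric, $\bar S=S$, and so

$$\mathbb E\,S(X)\ge W\,\mathbb E\,S(X\circ\iota)\ge WC_0>fS(\nu).$$

Lemma 3.2 now supplies the label costs. The last assertion follows from (3) and $\mathrm{LP}\le\mathrm{LP}_k$. ∎

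### 6.3 The Number of Scan Lines

Theorem 6.3 uses $O(\rho/\varepsilon)$ scan lines to reach $(2-\varepsilon)\rho$, whereas Theorem 5.3 uses four. For a metric, the number must grow with $\rho$. This follows from known results, as we now recall.

A grid with $h$ rows is $h$-outerplanar. By [11] and [12], there is a number $D(h)$ with the following property. For any positive edge lengths, there is a random tree on the same vertices whose distances dominate the grid distances and exceed them by a factor of at most $D(h)$ in expectation. A recent preprint [13] makes $D(h)$ polynomial in $h$.

Following [10], take an optimal fractional solution $\mu$. Give each edge a length equal to its unweighted fractional cost plus some $\delta>0$. Draw the tree, and glue together optimal couplings of the distributions $\mu_p$ along its edges. The resulting random labeling has marginals $\mu_p$, and the triangle inequality gives

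$$\mathbb E\,[U(X)+S(X)/D(h)]\le\mathrm{LP}+\delta\sum_{(p,q)} w_{pq}.$$

Letting $\delta\to0$ shows that (1) holds with $D(h)$ in place of $2\rho$, for every metric shared by all edges.

## 7 Conclusions

The guarantees of Komodakis and Tziritas are sharp on the equal-weight grid for every $\rho$. For nonmetric distances and for edge-dependent metrics, $2\rho$ is the integrality gap. For a single metric, it is the best separation factor available when label costs are counted exactly. Windows of fixed size change neither statement. The nearly tight certificates seen in practice must therefore depend on the data or on the particular distances used, and not on the grid alone.

These are limits on certificates rather than on computation, since series-parallel instances can be solved by dynamic programming. The label sets in our examples are large and high-dimensional, and the results do not determine the best factor for a fixed distance such as the scalar truncated linear metric.

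Two questions remain open. The first is the integrality gap on grids for one symmetric distance, which lies between $3\rho/2$ and $2\rho$. The second is the corresponding gap for one metric when $\rho>1$. Lemma 6.2 uses exact marginals, so it does not exclude a much smaller factor when the label costs are relaxed as well.
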